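# Blackwell Comparisons for Biased Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when one biased learner earns a higher objective payoff than another in all decision problems at once, for any finite number of states. First, suppose both agents also receive a side signal that they read correctly. For arbitrary updating rules and any fixed sample, the Cobb–Douglas scoring rules then decide the comparison. Strict superiority under these rules yields dominance when the side signal is a sufficiently precise Dirichlet draw, and inferiority under one of them precludes dominance for every side signal. Second, without a side signal, we find the exact large-sample rate at which the i.i.d. observations of a "conservative" agent can replace those of a Bayesian, or of a mildly conservative agent, in every decision problem. This extends large-sample Blackwell theorems to biased learning. Up to borderline cases, conservatism is necessary: without it, every large sample is worse than no sample in some decision problem.

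## 1 Introduction

### 1.1 Motivation and Overview

People misread evidence in systematic ways (Benjamin, 2019). To call one of these biases worse than another, one would like a verdict that does not depend on the choice at hand. Frick, Iijima, and Ishii (2021, 2024; henceforth FII) propose to compare objective expected payoffs across all decision problems. Their dynamic ranking says that for each decision problem, one agent does better once the sample is large enough.

How large depends on the problem. At any given sample size, the higher-ranked agent may therefore lose in some problems. Blackwell's (1951) criterion asks for more: fix the sample, and let the decision problem be arbitrary. For Bayesians, the large-sample version of this question was answered by Mu, Pomatto, Strack, and Tamuz (2021) for two states and by Farooq, Fritz, Haapasalo, and Tomamichel (2024) for many states.

Biased learners present two obstacles. Dominance is no longer a matter of garbling, and FII show that it is not preserved under repeated sampling. Moreover, with three or more states, decision problems cannot be decomposed into threshold problems. This paper shows that small, explicit families of test problems nevertheless suffice.

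**Illustrative example: Under- and overreaction.** An agent observes $T$ i.i.d. signals and raises every likelihood to a power $c>0$ (Phillips and Edwards, 1966). FII's efficiency index assigns her the same value as a Bayesian, whatever $c$ is. Our comparisons distinguish sharply between values of $c$.

*With a side signal:* Suppose the agents being compared also get one precise, correctly read signal of the kind defined in Section 2. If $c<1$, the biased agent does at least as well in every decision problem as a Bayesian with fewer than $cT$ signals. She fails to do so once the Bayesian has $cT$ plus a constant. This holds for every finite signal structure and every $T$. If $c>1$ and $T$ is large, there is a problem in which she would gain by discarding her sample.

*Without a side signal:* Now the signal structure matters. If each signal symmetrically points to one state, an agent with $c<1$ still matches a Bayesian who has a positive fraction of her data. If signals are binary and there are at least three states, then for every $c\neq1$, every large sample hurts her in some problem.

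**Overview.** Theorem 1 compares *any* two belief-formation processes with finitely many histories and full-support posteriors, given a side signal. Signals may be correlated, updating may depend on their order, and the agents may mislearn. Up to ties, agent 1 dominates agent 2 for some side signal if and only if she has the lower expected loss under every Cobb–Douglas scoring rule. In FII's model, these losses have a closed form at every sample size.

Theorem 2 dispenses with the side signal, at the price of restricting the agents. Agent 1 is Bayesian or conservative, and agent 2 is Bayesian or mildly conservative, in senses defined below. The theorem gives a formula for a number $\rho^*$ with the following property. For large $T$, agent 1 with $T$ signals dominates agent 2 with $\rho T$ signals in all decision problems if $\rho<\rho^*$, and does not if $\rho>\rho^*$. When agent 2 is Bayesian, $\rho^*$ measures a bias by the share of the data that it leaves usable. Proposition 1 shows that, apart from borderline cases, an agent who is not conservative has no such guarantee.

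### 1.2 Related Literature

The model of misperceived signals and the objective welfare criterion are FII's. Their dynamic ranking builds on Moscarini and Smith (2002), where the required sample size also depends on the problem.

For two correctly specified agents, Theorem 2 reduces to the rate form of the comparisons in Mu et al. (2021) and Farooq et al. (2024), for finite signals. Our parameter sets $\Delta$ and $\Gamma_\theta$ come from the latter paper, and Haapasalo (2026) treats continuous experiments. The many-state results use preordered semirings, which require dominance to be preserved under products. Our proof instead estimates the payoffs of individual acts.

Theorem 1 is related to the catalytic comparisons in these papers. The idea that suitable independent noise turns a weak comparison into dominance is from Pomatto, Strack, and Tamuz (2020). Lemma 1 is in the spirit of positivity certificates in real algebra (Burgdorf, Scheiderer, and Schweighofer, 2012). Misspecified Hellinger transforms appear in Kleijn and van der Vaart (2006).

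Morris and Shin (1997) and Braghieri (2023) characterize when information has nonnegative value to a non-Bayesian in one-shot settings. Whitmeyer (2026) asks when more information is always better. For two states, forecast dominance reduces to threshold problems (Ehm, Gneiting, Jordan, and Krüger, 2016). Li and Liu (2026) rank biases under costly sequential sampling in a given decision problem. They also find an asymmetry between under- and overreaction, and with two states their dividing line is the case $\alpha=e_\theta$ of our Definition 1(a).

## 2 Setting

The state $\theta$ is drawn from a finite set $\Theta$, with $n=|\Theta|\ge2$, according to a full-support prior $p_0$. Write $\Delta=\Delta(\Theta)$, with vertices $e_\theta$. For $q\in\mathbb R^\Theta_{++}$, let $q^\alpha=\prod_\theta q_\theta^{\alpha_\theta}$. The symbol $\circ$ denotes the coordinatewise product.

A ***learner*** has a finite set of histories $Z$, a true distribution $P_\theta\in\Delta(Z)$ in each state, and a perceived likelihood vector $q(z)\in\mathbb R_{++}^\Theta$ at each history. Her posterior is proportional to $p_0(\theta)q_\theta(z)$. These objects do not depend on the decision problem, and no relation between $q$ and $P$ is imposed.

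The leading case is FII's ***i.i.d. model***. The agent sees $T$ independent draws from $\mu_\theta\in\Delta(X)$, where $X$ is finite and the $\mu_\theta$ are distinct and have full support. She has perceived likelihoods $\hat\mu_\theta\in\mathbb R^X_{++}$ and uses $q_\theta=\prod_{t\le T}\hat\mu_\theta(x_t)$. She is ***correctly specified*** if $\hat\mu=\mu$. Two agents, indexed by superscripts, may differ in $X$, $\mu$, and $\hat\mu$.

A ***decision problem*** is a nonempty finite set of acts $A\subset\mathbb R^\Theta$. The agent picks an act that maximizes her subjective expected payoff, breaking ties arbitrarily. Her ***welfare*** $W(A)$, written $W_T(A)$ in the i.i.d. model, is her expected payoff under $p_0$ and the true distributions. Agent 1 ***dominates*** agent 2 if $W^1(A)\ge W^2(A)$ for all $A$.

A ***side signal*** $w$ has positive densities $\xi_\theta(w)$ with respect to a common measure, and is independent of the history given $\theta$. An agent who receives it reads it correctly, so her final posterior is proportional to $p_0(\theta)q_\theta(z)\xi_\theta(w)$. The ***Dirichlet signal of precision $m$*** takes values $w\in\Delta$ and has density proportional to $w_\theta^m$ in state $\theta$.

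## 3 Welfare Rankings

### 3.1 Ranking with a Side Signal

For $\alpha\in\Delta$, the ***Cobb–Douglas scoring rule*** asks the agent to report a vector $r\in\mathbb R_{++}^\Theta$ and charges her $\alpha_\theta r^\alpha/(p_0(\theta)r_\theta)$ in state $\theta$. Since $r^\alpha$ is concave and homogeneous of degree one, reporting $q(z)$ is subjectively optimal. Her true expected loss is

$$\Lambda(\alpha)=\sum_\theta\alpha_\theta\,\mathbb E_\theta\!\left[q^\alpha/q_\theta\right].$$

At each vertex, $\Lambda=1$. Along the edge from $e_\theta$ to $e_j$, it initially falls at rate

$$J_{\theta j}=\mathbb E_\theta\!\left[\log(q_\theta/q_j)\right]+1-\mathbb E_j\!\left[q_\theta/q_j\right].$$

For a Bayesian, $\Lambda$ is the Hellinger transform and $J_{\theta j}$ is the Kullback–Leibler divergence.

**Theorem 1.** *Fix any two learners.*

1. *Suppose $\Lambda^1(\alpha)<\Lambda^2(\alpha)$ at every non-vertex $\alpha\in\Delta$, and $J^1_{\theta j}>J^2_{\theta j}$ for all $\theta\ne j$. Then there is $m^*$ such that for all $m\ge m^*$, agent 1 dominates agent 2 when both receive the Dirichlet signal of precision $m$.*
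2. *Suppose $\Lambda^1(\alpha)>\Lambda^2(\alpha)$ for some $\alpha\in\Delta$. Then for every side signal that both receive, agent 2 is strictly better off in some decision problem.*

If $J^1_{\theta j}<J^2_{\theta j}$, the second part applies near $e_\theta$. Hence only ties are left undecided. The family of side signals is the same for all learners. The threshold $m^*$ depends on the two learners, but not on the decision problem.

To see the idea, note that a side signal smooths the value function of a decision problem. The Dirichlet signal smooths it so much that, in log-likelihood coordinates, its curvature locally resembles a positive mixture of Cobb–Douglas functions. The main step is to express the welfare difference in terms of this curvature, with weights that Cobb–Douglas functions evaluate positively.

In the i.i.d. model, for any $\alpha\in\mathbb R^\Theta$ whose coordinates sum to one, define

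$$h_\theta(\alpha)=\log\sum_x\mu_\theta(x)\prod_j\left(\frac{\hat\mu_j(x)}{\hat\mu_\theta(x)}\right)^{\alpha_j}.$$

Then $\Lambda(\alpha)=\sum_\theta\alpha_\theta e^{Th_\theta(\alpha)}$, so a single formula covers the short, medium, and long run. For a correctly specified agent, all the $h_\theta$ coincide, and we write $h$.

### 3.2 Large-Sample Ranking without a Side Signal

We now work in the i.i.d. model, with no side signal. Let

$$\Gamma_\theta=\Big\{\alpha\in\mathbb R^\Theta:\ \textstyle\sum_j\alpha_j=1,\ \alpha_j\le0\text{ for all }j\ne\theta\Big\}.$$

For $\alpha\in\Gamma_\theta$, the function $q^\alpha$ is convex. It describes a problem in which the agent chooses how much to bet on $\theta$ against other states. Call a signal ***$\theta$-extreme*** if it maximizes

$$L_\lambda(x)=\sum_{j\ne\theta}\lambda_j\log\frac{\hat\mu_\theta(x)}{\hat\mu_j(x)}$$

for some probability vector $\lambda$ on $\Theta\setminus\{\theta\}$.

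**Definition 1.** An agent is ***conservative*** if for all $\theta\neq j$:

- (a) $h_\theta(\alpha)>h_j(\alpha)$ for every $\alpha\in\Gamma_\theta$;
- (b) $\mu_\theta(x)/\hat\mu_\theta(x)>\mu_j(x)/\hat\mu_j(x)$ for every $\theta$-extreme signal $x$.

Part (a) says that when she bets on $\theta$, she understates its likelihood on average. Part (b) says the same of the signals that she regards as the strongest evidence for $\theta$.

For an empirical distribution $\nu\in\Delta(X)$, let $\mathrm{KL}(\nu,\pi)=\sum_x\nu(x)\log(\nu(x)/\pi(x))$, where $\pi\in\mathbb R^X_{++}$. Define

$$b_\theta(\nu)=\sum_x\nu(x)\log\frac{\mu_\theta(x)}{\hat\mu_\theta(x)},\qquad K_j(\nu)=\mathrm{KL}(\nu,\hat\mu_j)-\max_\theta b_\theta(\nu).$$

Thus $b_\theta(\nu)$ measures how much she underweights $\theta$ after observing $\nu$. Let $C_\theta$ be the set of $\nu$ at which $\theta$ attains the maximum. The vector $K(\nu)$ records her perceived divergences, shifted so that the most underweighted state receives its true divergence.

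Finally, define the tilted distribution $\nu_\theta^\alpha(x)\propto\mu_\theta(x)\prod_j(\hat\mu_j(x)/\hat\mu_\theta(x))^{\alpha_j}$.

**Assumption 1** (Mild bias). Agent 2 is either correctly specified, or she is conservative and $\nu_\theta^\alpha\notin C_\theta$ for all $\theta$ and all $\alpha\in\Delta$ with $\alpha_\theta=0$.

In words, if the data are tilted away from $\theta$ and toward other states, then $\theta$ is no longer the state she underweights most. Example 2 exhibits an open set of such agents.

**Definition 2.** The ***exchange rate*** between agents 1 and 2 is $\rho^*=\min\{\rho_{\rm bet},\rho_{\rm err}\}$, where

$$\rho_{\rm bet}=\min_\theta\ \inf_{\alpha\in\Gamma_\theta\setminus\{e_\theta\}}\frac{h^1_\theta(\alpha)}{h^2_\theta(\alpha)},$$

$$\rho_{\rm err}=\sup\big\{\rho\ge0:\text{ for each }\nu\text{ there is }\nu'\text{ with }K^1(\nu)\ge\rho K^2(\nu')\big\}.$$

The first term compares gains from betting on strong evidence. The second compares losses from ambiguous evidence.

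**Theorem 2.** *Suppose agent 1 is correctly specified or conservative, and agent 2 satisfies Assumption 1. Then $0<\rho^*<\infty$, and:*

1. *If $0<\rho<\rho^*$, there is $T^*$ such that $W^1_T(A)\ge W^2_{\lfloor\rho T\rfloor}(A)$ for all $T\ge T^*$ and all decision problems $A$.*
2. *If $\rho>\rho^*$, then for every large $T$ there is a decision problem $A$ with $W^1_T(A)<W^2_{\lfloor\rho T\rfloor}(A)$.*

*If agent 2 is correctly specified, then*

$$\rho^*=\inf_\alpha\frac{\max_\theta h^1_\theta(\alpha)}{h^2(\alpha)},\tag{1}$$

*where $\alpha$ ranges over $\Delta\cup\bigcup_\theta\Gamma_\theta$ with the vertices removed.*

In particular, the comparison at equal sample sizes is decided whenever $\rho^*\neq1$. Formula (1) says that, against a Bayesian, Cobb–Douglas problems are again the only tests that matter.

The proof takes an arbitrary decision problem and writes the welfare difference as a sum of polynomially many terms, indexed by empirical distributions. After a suitable vector is subtracted from all acts, every term that favors agent 2 is exponentially smaller than some term that favors agent 1.

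### 3.3 When Large Samples Hurt

The next result shows that the restriction on agent 1 in Theorem 2 cannot be relaxed by much.

**Proposition 1.** *Consider an agent in the i.i.d. model, with no side signal.*

1. *If she is conservative, then for all large $T$ she dominates an agent with no data.*
2. *Suppose $h_\theta(\alpha)<h_j(\alpha)$ for some $\theta\ne j$ and $\alpha\in\Gamma_\theta$. Then for every large $T$, she does strictly worse in some decision problem than an agent with no data. The same holds against any correctly specified or conservative agent with any sample size.*
3. *Suppose $X=\{\underline x,\overline x\}$, $n\ge3$, and the ratios $\hat\mu_\theta(\overline x)/\hat\mu_\theta(\underline x)$ are distinct. Then the hypothesis of part 2 holds unless her posteriors are exactly Bayesian.*

Parts 1 and 2 leave only borderline cases. Suppose $x$ is the unique maximizer of $L_\lambda$. Then Definition 1(b) at $x$ is the limit of Definition 1(a) along $\alpha=e_\theta+t(e_\theta-\lambda)$ as $t\to\infty$. A strict violation of (b) therefore triggers part 2.

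Moreover, for almost every $\hat\mu$, each $\theta$-extreme signal is the unique maximizer for some $\lambda$. Indeed, $\max_\lambda\min_{x'\ne x}(L_\lambda(x)-L_\lambda(x'))$ is strictly increasing in $\hat\mu_\theta(x)$, so it vanishes only on a null set.

### 3.4 Examples

**Example 1** (Power distortions, with a side signal). Let $\hat\mu_\theta=\mu_\theta^c$, and let $h$ be the function of the correctly specified agent. Then

$$h_\theta(\alpha)=h\big(c\alpha+(1-c)e_\theta\big),\qquad J_{\theta j}=cT\,\mathrm{KL}(\mu_\theta,\mu_j)+1-e^{Th(ce_\theta+(1-c)e_j)}.$$

A Bayesian with $S$ signals has $\Lambda=e^{Sh}$ and $J_{\theta j}=S\,\mathrm{KL}(\mu_\theta,\mu_j)$. The function $h$ is convex, vanishes at the vertices, and is negative elsewhere on $\Delta$.

If $c<1$, convexity gives $\Lambda\le e^{cTh}$ on $\Delta$. Also, $J_{\theta j}-cT\,\mathrm{KL}(\mu_\theta,\mu_j)\in(0,1)$. By Theorem 1, the biased agent dominates the Bayesian, given a sufficiently precise Dirichlet signal, whenever $S<cT$. No side signal achieves this if

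$$S\ge cT+\frac{1}{\max_{\theta,j}\mathrm{KL}(\mu_\theta,\mu_j)}.$$

If $c>1$, then $h(ce_\theta+(1-c)e_j)>0$, so $J_{\theta j}\to-\infty$ as $T\to\infty$. An agent who discards the sample has $J_{\theta j}=0$. Hence, for large $T$ and any side signal, the overreacting agent loses to her in some problem. ▲

**Example 2** (Symmetric signals, without a side signal). Let $X=\Theta$ and $\mu_\theta(x)\propto R^{\mathbf 1\{x=\theta\}}$ with $R>1$. Let $\hat\mu_\theta=\mu_\theta^c$ with $0<c<1$. Then

$$e^{h_\theta(\alpha)}-e^{h_j(\alpha)}=\frac{(R^{1-c}-1)(R^{c\alpha_\theta}-R^{c\alpha_j})}{R+n-1},$$

and the only $\theta$-extreme signal is $x=\theta$. So the agent is conservative.

Here $C_\theta$ is the set where $\nu(\theta)$ is a largest coordinate, and $\nu_\theta^\alpha(x)\propto R^{(1-c)\mathbf 1\{x=\theta\}+c\alpha_x}$. Thus Assumption 1 holds if $c>1-1/n$.

Both properties survive small perturbations of $\mu$ and $\hat\mu$. The inequalities are strict, and for large $\alpha\in\Gamma_\theta$ the sums defining $h_\theta$ and $h_j$ are governed by the single signal $x=\theta$. ▲

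## 4 Concluding Remarks

Given a correctly read side signal, Cobb–Douglas scoring rules rank arbitrary learners in all decision problems, up to ties. Theorem 1 thus covers biases outside the i.i.d. model, such as confirmation bias, correlation neglect, and uncertainty about the signal structure. Without a side signal, Theorem 2 gives an exact exchange rate against Bayesian and mildly conservative agents.

We have not characterized dominance without a side signal when agent 2 violates Assumption 1. Nor have we treated the boundary case $\rho=\rho^*$, or given explicit bounds on $m^*$ and $T^*$. Learning in which the decision problem itself affects the data is outside both theorems.

## A Proofs

Replace each payoff $a_\theta$ by $p_0(\theta)a_\theta$. An agent with likelihood vector $q$ then maximizes $a\cdot q$. The value function $V(q)=\max_{a\in A}a\cdot q$ is convex and homogeneous of degree one, and the acts optimal at $q$ are subgradients of $V$ at $q$. Write $P(z)=(P_\theta(z))_\theta$. Without a side signal, $W=\sum_zP(z)\cdot a(z)$, where $a(z)$ is the chosen act.

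### A.1 Proof of Theorem 1

Given a side signal, let $\bar V(q)=\int V(q\circ\xi(w))\,dw$, integrating against the common measure. If $a(z,w)$ is the chosen act, then $\bar a(z)=\int\xi(w)\circ a(z,w)\,dw$ is a subgradient of $\bar V$ at $q(z)$, and

$$W=\sum_zP(z)\cdot\bar a(z).\tag{2}$$

#### A.1.1 Part 2

Let $A_\ell$ consist of the gradients of $-q^\alpha$ at the first $\ell$ points of a dense sequence in $\mathbb R^\Theta_{++}$. The value functions $V_\ell$ increase to $-q^\alpha$. By monotone convergence, $\bar V_\ell(q)\to-Hq^\alpha$, where $H=\int\xi(w)^\alpha dw\in(0,1]$.

When convex functions converge pointwise on an open convex set to a differentiable limit, their subgradients converge to its gradient (Rockafellar, 1970, Theorem 24.5). By (2), $W^i(A_\ell)\to-H\Lambda^i(\alpha)$. Hence $W^1(A_\ell)<W^2(A_\ell)$ for large $\ell$. □

#### A.1.2 A factorization

Label the states $1,\dots,n$. Treat $\alpha_1,\dots,\alpha_{n-1}$ as free variables, with $\alpha_n=1-\sum_{j<n}\alpha_j$. For $u\in\mathbb R^{n-1}$, write $\alpha\cdot u=\sum_{j<n}\alpha_ju_j$.

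A real, compactly supported distribution $\mathcal D$ on $\mathbb R^{n-1}$ is a continuous linear functional on $C^\infty(\mathbb R^{n-1})$. It is determined by its transform $\alpha\mapsto\mathcal D(e^{\alpha\cdot u})$. These transforms form a ring $\mathcal E$ that contains all polynomials. Put $\omega_j=\alpha_j(1-\alpha_j)$ for $j=1,\dots,n$.

**Lemma 1.** *Let $\sigma\in\mathcal E$ vanish at the vertices of $\Delta$ and be positive elsewhere on $\Delta$. Suppose it has a positive derivative at each $e_\theta$ in each direction $e_j-e_\theta$, $j\ne\theta$. Then $\sigma=\sum_{j=1}^n\omega_j\sigma_j$ for some $\sigma_j\in\mathcal E$ that are strictly positive on $\Delta$.*

*Proof.* **Step 1: A representation.** Let $f\in\mathcal E$ be the transform of $\mathcal D$, and fix $j<n$ and $r\in\{0,1\}$. Both $f|_{\alpha_j=r}$ and $(f-f|_{\alpha_j=r})/(\alpha_j-r)$ belong to $\mathcal E$. They are the transforms of $\mathcal D$ composed with

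$$v\mapsto e^{ru_j}v(u_{-j},0)\qquad\text{and}\qquad v\mapsto\int_0^{u_j}e^{r(u_j-s)}v(u_{-j},s)\,ds.$$

Divide in this way by $\alpha_j$ and then by $\alpha_j-1$, for each $j<n$ in turn. This shows that, modulo $\omega_1,\dots,\omega_{n-1}$, the function $f$ equals a polynomial that is affine in each variable. That polynomial agrees with $f$ on $\{0,1\}^{n-1}$. So if $f$ vanishes on this set, it lies in the ideal generated by $\omega_1,\dots,\omega_{n-1}$.

On $\{0,1\}^{n-1}$, the function $\omega_n$ vanishes only at the vertices of $\Delta$, where $\sigma$ also vanishes. Choose a polynomial $f_n$ such that $\sigma-\omega_nf_n$ vanishes on $\{0,1\}^{n-1}$. We obtain $\sigma=\sum_j\omega_jf_j$ with all $f_j\in\mathcal E$.

**Step 2: Positivity at the vertices.** Differentiating along an edge gives

$$f_\theta(e_\theta)+f_j(e_\theta)>0\qquad(j\neq\theta).\tag{3}$$

For fixed $\theta$, we have the identity

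$$\sum_{j\ne\theta}\omega_j-\omega_\theta=\sum_{j\ne\theta}\ \sum_{l\ne\theta,j}\alpha_j\alpha_l.$$

Multiply it by $\prod_{j\ne\theta}(1-\alpha_j)$, which equals one at $e_\theta$ and zero at the other vertices. Each term on the right becomes a polynomial multiple of $\omega_j\omega_l$, and $\omega_l$ vanishes at every vertex.

This yields polynomials $\pi_j$ with $\sum_j\omega_j\pi_j=0$. They all vanish at the vertices other than $e_\theta$, and satisfy $\pi_\theta(e_\theta)=-1$ and $\pi_j(e_\theta)=1$ for $j\ne\theta$. Add $t\pi_j$ to each $f_j$, with $t$ slightly below $f_\theta(e_\theta)$. By (3), all $f_j$ become positive at $e_\theta$. Repeat for every $\theta$.

**Step 3: Positivity on $\Delta$.** Let $\Omega=\sum_j\omega_j$. For any polynomial $g$, the functions $\sigma_j=f_j+g\,(\sigma-\Omega f_j)$ lie in $\mathcal E$ and satisfy $\sum_j\omega_j\sigma_j=\sigma$.

With $1/(\Omega+\delta)$ in place of $g$, they would equal $(\sigma+\delta f_j)/(\Omega+\delta)$. This is positive on $\Delta$ for small $\delta>0$, because $f_j>0$ near the vertices and $\sigma>0$ away from them. Take $g$ to be a close uniform approximation of $1/(\Omega+\delta)$ on $\Delta$. □

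#### A.1.3 Part 1

Represent a function $V$ that is homogeneous of degree one by $v(u)=V(e^{u_1},\dots,e^{u_{n-1}},1)$. The operator $q_j\partial_j$ becomes $D_j=\partial/\partial u_j$ for $j<n$, and $D_n=1-\sum_{j<n}D_j$. Hence $q_j^2\partial_j^2$ becomes $D_j(D_j-1)$. For smooth convex $V$, it follows that $D_j(D_j-1)v\ge0$.

For smooth $v$, define

$$\mathcal D(v)=\sum_{z\in Z^1}P^1(z)\cdot\nabla V(q^1(z))-\sum_{z\in Z^2}P^2(z)\cdot\nabla V(q^2(z)).$$

This is a compactly supported distribution with transform $\Lambda^1-\Lambda^2$. Apply Lemma 1 to $\sigma=\Lambda^2-\Lambda^1$, and let $\mathcal D_j$ have transform $\sigma_j$. Since $D_j(D_j-1)e^{\alpha\cdot u}=-\omega_je^{\alpha\cdot u}$, comparing transforms gives

$$\mathcal D(v)=\sum_j\mathcal D_j\big(D_j(D_j-1)v\big)\qquad\text{for all smooth }v.\tag{4}$$

Now let $V$ be the value function of a decision problem, and take the Dirichlet signal of precision $m$. Substitute $t_j=m\log(w_j/w_n)$ for $j<n$, and write $w(t)\in\Delta$ for the inverse map. The Jacobian is proportional to $\prod_jw_j$. So $\bar V$ is represented by $\bar v(u)=\int v(t)k(t-u)\,dt$, where

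$$k(t)\propto e^{\sum_{j<n}t_j/m}\Big(1+\sum_{j<n}e^{t_j/m}\Big)^{-m-n}.$$

We have $-\partial_j\log k(t)=w_j(t)+O(1/m)$. Every derivative of $\log k$ of a given order at least two is $O(1/m)$. Both bounds are uniform in $t$. Therefore

$$\frac{k(t-u)}{k(t)}=e^{w(t)\cdot u}+O(1/m),\tag{5}$$

uniformly in $t$ and for $u$ in a compact set, together with any fixed number of $u$-derivatives. Since $|v|k$ is integrable, $\bar v$ is smooth and can be differentiated under the integral. By (2), $W^1-W^2=\mathcal D(\bar v)$.

Let $\kappa_j(t)$ be the value of $\mathcal D_j$ on the function $u\mapsto k(t-u)$. A compactly supported distribution has finite order, so (5) gives

$$\kappa_j(t)=k(t)\big(\sigma_j(w(t))+O(1/m)\big).$$

As $\sigma_j$ is bounded away from zero on $\Delta$, there is $m^*$ such that $\kappa_j>0$ everywhere, for all $j$ and all $m\ge m^*$. This $m^*$ does not depend on $V$.

Define the smooth function

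$$v_j(u)=\mathcal D_j\big(\bar v(u+\cdot)\big)=\int v(u+t)\kappa_j(t)\,dt.$$

It represents a positive mixture of the convex functions $q\mapsto V(q\circ(e^t,1))$, and hence a convex function. Thus

$$\mathcal D_j\big(D_j(D_j-1)\bar v\big)=D_j(D_j-1)v_j(0)\ge0.$$

Summing over $j$ and using (4) gives $W^1\ge W^2$. □

### A.2 Proof of Theorem 2

#### A.2.1 Preliminaries

For either agent, define the vector $U_\theta(\nu)\in\mathbb R^\Theta$ by

$$U_{\theta j}(\nu)=b_\theta(\nu)-\mathrm{KL}(\nu,\hat\mu_j)=-\mathrm{KL}(\nu,\mu_\theta)+\sum_x\nu(x)\log\frac{\hat\mu_j(x)}{\hat\mu_\theta(x)}.$$

Each coordinate is concave in $\nu$, and differences between coordinates are affine. We have $-K(\nu)=\max_\theta U_\theta(\nu)$, attained at $\theta$ when $\nu\in C_\theta$. The Gibbs variational formula gives

$$h_\theta(\alpha)=\max_\nu\alpha\cdot U_\theta(\nu),\qquad\text{attained only at }\nu_\theta^\alpha.\tag{6}$$

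A correctly specified or conservative agent has the following three properties.

- **(P1)** $-\alpha\cdot K(\nu)\le h_\theta(\alpha)$ for all $\nu$ and all $\alpha\in\Gamma_\theta$. This follows from (6), since $h_j\le h_\theta$ on $\Gamma_\theta$.
- **(P2)** $K_\theta(\nu)\ge0$, with equality exactly at $\nu=\mu_\theta$, and $C_\theta$ contains a neighborhood of $\mu_\theta$. This is clear under correct specification. For a conservative agent, use $U_{\theta\theta}(\nu)=-\mathrm{KL}(\nu,\mu_\theta)$ and $U_{j\theta}\le h_j(e_\theta)<h_\theta(e_\theta)=0$ for $j\ne\theta$.
- **(P3)** For $j\ne\theta$, let $d_{\theta j}=K_j(\mu_\theta)=\sum_x\mu_\theta(x)\log(\hat\mu_\theta(x)/\hat\mu_j(x))$, which is positive by (P2). This is the derivative of $h_\theta$ at $e_\theta$ in direction $e_\theta-e_j$. Taking $\nu=\mu_\theta$ in (6) gives $h_\theta(\alpha)\ge\sum_{j\ne\theta}|\alpha_j|d_{\theta j}$ on $\Gamma_\theta$.

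By (P3) and Lipschitz continuity, each $h^i_\theta$ lies between two positive multiples of $\alpha_\theta-1$ on $\Gamma_\theta$. So $0<\rho_{\rm bet}<\infty$.

By (P2) and compactness, the second-smallest coordinate of $K^1(\nu)$ is bounded away from zero. Taking $\nu'=\mu^2_\theta$, where $\theta$ indexes the smallest coordinate, shows that $\rho_{\rm err}>0$.

Suppose agent 2 is correctly specified. Then $K^2_j=\mathrm{KL}(\cdot,\mu^2_j)$ is convex. By the minimax theorem and (6), some $\nu'$ satisfies $K^1(\nu)\ge\rho K^2(\nu')$ if and only if $-\alpha\cdot K^1(\nu)\le\rho h^2(\alpha)$ for all $\alpha\in\Delta$. Requiring this for all $\nu$ gives $\max_\theta h^1_\theta\le\rho h^2$ on $\Delta$. Both sides vanish at the vertices, and $h^2<0$ elsewhere on $\Delta$. This proves (1).

**Types.** Fix $\rho>0$, and let $T_1=T$ and $T_2=\lfloor\rho T\rfloor$. A *type* of agent $i$ is an empirical distribution of $T_i$ draws. There are polynomially many types, they become dense as $T\to\infty$, and beliefs depend only on the type.

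Let $P^i(\nu)\in\mathbb R_{++}^\Theta$ be the vector of true probabilities of type $\nu$. Let $y^i(\nu)$ be the smallest multiple of the perceived likelihood vector that is coordinatewise at least $P^i(\nu)$. Then

$$\frac{P^i_\theta(\nu)}{y^i_\theta(\nu)}=e^{T_i(b^i_\theta(\nu)-\max_jb^i_j(\nu))},\qquad \log y^i(\nu)=-T_iK^i(\nu)+o(T).\tag{7}$$

The second equation holds uniformly in $\nu$, by Stirling's formula.

Let $a^i(\nu)\in\operatorname{conv}A$ be the average act chosen at type $\nu$. Then $a^i(\nu)\cdot y^i(\nu)=V(y^i(\nu))$ and $W^i=\sum_\nu P^i(\nu)\cdot a^i(\nu)$.

#### A.2.2 Part 2

Any convex function $V$ on $\mathbb R_{++}^\Theta$ that is homogeneous of degree one yields a test problem. Take one subgradient at each of the finitely many likelihood vectors of the two agents. An act that is optimal at one of these vectors is then a subgradient of $V$ there.

Suppose $\rho>\rho_{\rm bet}$. Choose $\alpha\in\Gamma_\theta$ with $h^1_\theta(\alpha)<\rho h^2_\theta(\alpha)$, and use $V(q)=q^\alpha$. Then

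$$W^i=\sum_j\alpha_je^{T_ih_j^i(\alpha)}.\tag{8}$$

Thus $W^1\le\alpha_\theta e^{Th^1_\theta(\alpha)}$. Since $h_j^2\le h_\theta^2$ on $\Gamma_\theta$, we also have $W^2\ge e^{T_2h^2_\theta(\alpha)}$. So $W^1<W^2$ for large $T$.

Suppose $\rho>\rho_{\rm err}$. Some $\nu$ then satisfies $\max_{\nu'}\min_j(K^1_j(\nu)-\rho K^2_j(\nu'))<0$. Let $\alpha^j=(1-n\varepsilon)e_j+\varepsilon\mathbf 1$. For small $\varepsilon>0$,

$$\max_{\nu'}\min_j\ \alpha^j\cdot\big(K^1(\nu)-\rho K^2(\nu')\big)<0.\tag{9}$$

Use $V=-F$, where $F(q)=\min_j(e^{TK^1(\nu)}\circ q)^{\alpha^j}$. Every supergradient $r$ of $F$ at $y$ satisfies $r\cdot y=F(y)$ and $r_\theta y_\theta\ge\varepsilon F(y)$ for all $\theta$. Since $P\le y$, with equality in some coordinate, each type contributes between $\varepsilon F(y)$ and $F(y)$ to $-W^i$.

By (7), a type near $\nu$ gives $-W^1\ge e^{-o(T)}$. By (7) and (9), $-W^2$ is exponentially small. □

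#### A.2.3 Part 1: Three lemmas

Fix $0<\rho<\rho^*$. By (P3), there is $\delta>0$ with

$$\rho h^2_\theta(\alpha)\le h^1_\theta(\alpha)-\delta(\alpha_\theta-1)\quad\text{on }\Gamma_\theta,\qquad\text{and}\qquad\rho d^2_{\theta j}<d^1_{\theta j}.\tag{10}$$

By (P2) and $\rho<\rho_{\rm err}$, with $\gg$ denoting strict inequality in every coordinate,

$$\text{for each }\nu\notin\{\mu^1_\theta:\theta\in\Theta\}\text{ there is }\nu'\text{ with }K^1(\nu)\gg\rho K^2(\nu').\tag{11}$$

Let $O_\theta$ be the open set of $u\in\mathbb R^\Theta$ for which some $\nu\in\Delta(X^1)$ satisfies

$$U^1_{\theta\theta}(\nu)>u_\theta\qquad\text{and}\qquad U^1_{\theta j}(\nu)-U^1_{\theta\theta}(\nu)<u_j-u_\theta\quad\text{for all }j\ne\theta.$$

Such a $\nu$ makes agent 1 more confident in $\theta$ than the vector $e^{Tu}$ would. In state $\theta$, it occurs with probability much larger than $e^{Tu_\theta}$.

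**Lemma 2.** *(i) $-\rho K^2(\nu')\in O_\theta$ whenever $\nu'\ne\mu_\theta^2$. (ii) If agent 1 is conservative and $l\ne\theta$, then $-K^1(\nu')\in O_\theta$ for all $\nu'\in C^1_l$.*

*Proof.* For a probability vector $\lambda=(\lambda_0,(\lambda_j)_{j\ne\theta})$, let

$$\phi(\lambda)=\max_\nu\Big[\lambda_0\big(U^1_{\theta\theta}(\nu)-u_\theta\big)+\sum_{j\ne\theta}\lambda_j\big(u_j-u_\theta-U^1_{\theta j}(\nu)+U^1_{\theta\theta}(\nu)\big)\Big].$$

The bracket is concave in $\nu$ and linear in $\lambda$, and $\phi$ is continuous. By the minimax theorem, $u\in O_\theta$ if $\phi>0$ everywhere. For $\lambda_0>0$, (6) gives

$$\phi(\lambda)=\lambda_0\big(h^1_\theta(\alpha)-\alpha\cdot u\big),\qquad\alpha=e_\theta+\sum_{j\ne\theta}\frac{\lambda_j}{\lambda_0}(e_\theta-e_j)\in\Gamma_\theta.$$

(i) By (P1) and (10), $\phi(\lambda)\ge\delta(1-\lambda_0)$. This extends to $\lambda_0=0$ by continuity. At $\lambda_0=1$, we have $\phi=\rho K^2_\theta(\nu')>0$.

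(ii) For $\lambda_0>0$, we have $\alpha\cdot u=\alpha\cdot U^1_l(\nu')\le h^1_l(\alpha)<h^1_\theta(\alpha)$. For $\lambda_0=0$,

$$\phi(\lambda)=\max_xL_\lambda(x)-\sum_x\nu'(x)L_\lambda(x).$$

This is positive unless $\nu'$ is supported on $\theta$-extreme signals. In that case, Definition 1(b) gives $b^1_\theta(\nu')>b^1_l(\nu')$, contradicting $\nu'\in C_l^1$. □

**Normalization.** By Lemma 2(i), the point $-\rho K^2(\mu^2_\theta)$ lies in $O_j$ for all $j\ne\theta$. By (10), we can choose a nearby point $\tau^\theta$ that also lies in all these sets and satisfies

$$\tau^\theta_\theta=0,\qquad-d^1_{\theta j}<\tau^\theta_j<-\rho d^2_{\theta j}\quad(j\ne\theta).$$

The vectors $s^\theta=e^{T\tau^\theta}$ converge to $e_\theta$, so they form a basis for large $T$.

Fix a decision problem $A$. Subtracting one vector from all acts changes neither choices nor $W^1-W^2$. We may therefore assume that $V(s^\theta)=0$ for all $\theta$. Define

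$$M=\max\Big\{0,\ \max_\nu V(y^1(\nu)),\ \max_{\nu'}\big(-V(y^2(\nu'))\big)\Big\},$$

where $\nu$ and $\nu'$ range over types. No constant or threshold for $T$ below depends on $A$.

For $\beta\in\mathbb R^\Theta$, write $N(\beta)=\sum_j\max\{-\beta_j,0\}$. Let

$$\tilde O_\theta=O_\theta\cup\{u:u_j-u_\theta>\tau_j^\theta\text{ for all }j\ne\theta\}.$$

**Lemma 3.** *For each compact subset of $\tilde O_\theta$ there is $\gamma>0$ such that, for large $T$,*

$$a_\theta x_\theta\le e^{-\gamma T}\big(M+N(a\circ x)\big)\tag{12}$$

*for all $a\in\operatorname{conv}A$ and all $x\in\mathbb R^\Theta_{++}$ such that $T^{-1}\log x$ is within $\gamma$ of that subset.*

*Proof.* It suffices to find a vector $x'\gg0$ with $x'_\theta=x_\theta$, with $x'_j\le e^{-\gamma T}x_j$ for $j\ne\theta$, and with $V(x')\le e^{-\gamma T}M$. Indeed, we then have

$$a_\theta x_\theta-e^{-\gamma T}N(a\circ x)\le a\cdot x'\le V(x').$$

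By compactness, we may work near a single point $u$.

If $u\in O_\theta$, take a type $\nu$ close to the distribution in the definition of $O_\theta$. Let $x'=(x_\theta/y^1_\theta(\nu))\,y^1(\nu)$. We have $y^1_\theta(\nu)\ge P_\theta^1(\nu)=e^{TU^1_{\theta\theta}(\nu)+o(T)}$, so the scalar factor is exponentially small. The remaining inequalities in the definition of $O_\theta$ make $x'_j/x_j$ exponentially small for $j\neq\theta$.

Otherwise, take $x'=x_\theta s^\theta$, for which $V(x')=0$. □

**Lemma 4.** *Let $0<\eta\le1/(4n)$, and let $\beta\in\mathbb R^\Theta$ satisfy $\sum_j\beta_j\ge-M$.*

*(i) If $\beta_j\le\eta(M+N(\beta))$ for all $j$, then $N(\beta)\le2M$ and $\beta_j\le3\eta M$ for all $j$.*

*(ii) If that inequality holds for all $j\ne\theta$, and $r_j\in[0,1/2]$, then $\beta_\theta+\sum_{j\ne\theta}r_j\beta_j\ge\sum_j\beta_j-4n\eta M$.*

*Proof.* (i) follows from $N(\beta)\le M+n\eta(M+N(\beta))$.

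For (ii), let $B^+$ and $B^-$ be the sums of the positive and negative parts of $\beta_j$ over $j\ne\theta$. The negative part of $\beta_\theta$ is at most $M+B^+$. Hence $B^+\le n\eta(2M+B^-+B^+)$, which gives $B^+\le4n\eta M+B^-/2$. Thus

$$\sum_{j\ne\theta}(1-r_j)\beta_j\le B^+-B^-/2\le4n\eta M.\qquad□$$

#### A.2.4 Part 1: Comparing welfare

We apply Lemma 3 to the following compact subsets of $\tilde O_\theta$, for each $\theta$:

- The set $-\rho K^2(\Delta(X^2))$. Lemma 2(i) covers every point but $-\rho K^2(\mu^2_\theta)$, which lies in the second part of $\tilde O_\theta$.
- The points $\tau^l$ with $l\ne\theta$.
- If agent 1 is conservative, the sets $-K^1(C^1_l)$ with $l\ne\theta$.

Take one $\gamma>0$ that works for all of them, to be reduced once more in Step 2. Put $\eta=e^{-\gamma T}$, and let $T$ be large.

**Step 1: Agent 2 gains little at any type.** For $\beta=a^2(\nu')\circ y^2(\nu')$, we have $\sum_j\beta_j\ge-M$, and (12) holds in every coordinate. By Lemma 4(i) and $P^2\le y^2$,

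$$N\big(a^2(\nu')\circ y^2(\nu')\big)\le2M,\qquad P^2_j(\nu')\,a_j^2(\nu')\le3\eta M\quad\text{for all }j.\tag{13}$$

**Step 2: $V(y^1(\nu))\ge-4n\eta M$ for every type $\nu$.** By (P2) and the choice of $\tau^\theta$, each $\mu^1_\theta$ has an open neighborhood inside $C^1_\theta$ on whose closure $K^1_\theta-K^1_j<\tau^\theta_j$ for all $j\ne\theta$.

Let $\nu$ lie in this neighborhood, and write $y=y^1(\nu)$. Then $y_\theta=P^1_\theta(\nu)\le1$, and $r_j:=y_j/(y_\theta s_j^\theta)\le1/2$ for $j\ne\theta$. Let $a$ be optimal at $s^\theta$ and put $\beta=a\circ s^\theta$. The coordinates of $\beta$ sum to zero, and (12) holds for all $j\ne\theta$. Lemma 4(ii) gives

$$V(y)\ge a\cdot y=y_\theta\Big(\beta_\theta+\sum_{j\ne\theta}r_j\beta_j\Big)\ge-4n\eta M.$$

Outside these neighborhoods, (11) holds with a uniform margin, by compactness. After reducing $\gamma$, each such type $\nu$ therefore has a type $\nu'$ with $y^1(\nu)\le\eta\,y^2(\nu')$. By (13),

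$$V(y^1(\nu))\ge a^2(\nu')\cdot y^1(\nu)\ge-2\eta M.$$

**Step 3: $P^1(\nu)\cdot a^1(\nu)\ge V(y^1(\nu))-4n\eta M$ for every type $\nu$.** If agent 1 is correctly specified, then $P^1=y^1$ and there is nothing to prove.

Otherwise, let $\beta=a^1(\nu)\circ y^1(\nu)$ and $r_j=P^1_j(\nu)/y^1_j(\nu)$. The left side is $\sum_jr_j\beta_j$, and $\sum_j\beta_j=V(y^1(\nu))\ge-M$ by Step 2. If $r_l>1/2$, then (7) and compactness place $\nu$ within $o(1)$ of $C^1_l$, uniformly in $\nu$. In that case (12) holds in every coordinate other than $l$.

Some $\theta$ has $r_\theta=1$. If all other $r_j$ are at most $1/2$, apply Lemma 4(ii). If not, (12) holds in all coordinates, and Lemma 4(i) gives $\sum_j(1-r_j)\beta_j\le3n\eta M$.

**Step 4: One term is large.** Write

$$W^1-W^2=\sum_\nu P^1(\nu)\cdot a^1(\nu)+\sum_{\nu',j}\big(-P_j^2(\nu')\,a_j^2(\nu')\big).$$

There are polynomially many terms. By Steps 1–3, each is at least $-8n\eta M$. If $M=0$, we are done. Otherwise, it suffices to find one term of size at least $e^{-2\gamma T/3}M/(2n)$.

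If $M=V(y^1(\nu))$ for some $\nu$, Step 3 supplies such a term. So suppose $M=-V(y^2(\nu^*))$. If agent 2 is correctly specified, the $n$ terms of type $\nu^*$ sum to $M$, and one of them will do.

It remains to treat a conservative agent 2. We claim that for each $\nu\in C^2_\theta$, some $\tilde\nu$ satisfies

$$U^2_{\theta j}(\tilde\nu)>U^2_{\theta j}(\nu)\quad\text{for all }j\ne\theta,\qquad\rho U^2_{\theta\theta}(\tilde\nu)>\rho U^2_{\theta\theta}(\nu)-\gamma/2.\tag{14}$$

Suppose no $\tilde\nu$ satisfies the first group of inequalities. The minimax theorem then yields $\alpha\in\Delta$ with $\alpha_\theta=0$ such that $\nu$ maximizes $\alpha\cdot U^2_\theta$. By (6), $\nu=\nu_\theta^\alpha$, contradicting Assumption 1.

By concavity, these inequalities persist as $\tilde\nu$ moves along the segment toward $\nu$. Moving close enough gives the last inequality. By compactness of the sets $C^2_\theta$, (14) holds with a uniform margin.

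Choose $\theta$ with $\nu^*\in C^2_\theta$, and take a type $\nu'$ close to the corresponding $\tilde\nu$. Put $y=y^2(\nu^*)$, $a=a^2(\nu')$, and

$$x=\frac{P^2_\theta(\nu')}{y^2_\theta(\nu')}\,y^2(\nu')\le y^2(\nu').$$

By (7), $\log x=T\rho U^2_\theta(\nu')+o(T)$ and $\log y=T\rho U^2_\theta(\nu^*)+o(T)$. Hence, for some fixed $\zeta>0$,

$$y_j\le e^{-\zeta T}x_j\quad(j\ne\theta),\qquad x_\theta\ge e^{-2\gamma T/3}y_\theta.$$

By (13), $\sum_{j\ne\theta}a_jy_j\ge-2e^{-\zeta T}M$. Since $a\cdot y\le V(y)=-M$, we obtain $a_\theta y_\theta\le-M/2$. Therefore

$$-P^2_\theta(\nu')\,a_\theta=-x_\theta a_\theta\ge e^{-2\gamma T/3}M/2,$$

which is the required term. □

### A.3 Proof of Proposition 1

**Part 1.** Apply Theorem 2 with a correctly specified agent 2 and any $\rho\in(0,\rho^*)$. A correctly specified agent dominates an agent with no data.

**Part 2.** By continuity, we may assume $\alpha_j<0$. Use the test problem of Section A.2.2 for $V(q)=q^\alpha$. By (8), the agent's welfare is at most $\alpha_\theta e^{Th_\theta(\alpha)}+\alpha_je^{Th_j(\alpha)}$, which is negative for large $T$. By (8) and (P3), a correctly specified or conservative agent earns at least one, whatever her sample size. An agent with no data earns exactly one.

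**Part 3.** Let $g_\theta=\mu_\theta/\hat\mu_\theta$ and $t_\theta=\log(\hat\mu_\theta(\overline x)/\hat\mu_\theta(\underline x))$. The difference $h_\theta(\alpha)-h_j(\alpha)$ has the sign of

$$(g_\theta-g_j)(\underline x)+(g_\theta-g_j)(\overline x)\,e^{\alpha\cdot t}.$$

Suppose the hypothesis of part 2 fails. Choose $\theta$ with $\min_jt_j<t_\theta<\max_jt_j$. As $\alpha$ ranges over $\Gamma_\theta$, the number $\alpha\cdot t$ takes every real value. Hence $g_\theta\ge g_j$ at both signals, for every $j$.

The inequality $h_j(e_j)\ge h_\theta(e_j)$ then forces $g_\theta=g_j$. So $\mu_j(x)/\hat\mu_j(x)$ does not depend on $j$, and the agent's posteriors are Bayesian. □
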